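# Forecasting from Comparables without Finding the Clusters: Polynomial Time for a Fixed Number of Separated Clusters and Arbitrary Bounded Features

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Each product belongs to one of $\ell$ hidden clusters, drawn from a multinomial logit model of its $m$ features. Its sales are a noisy linear function of the features, with coefficients that depend on the cluster. This model underlies the forecasts of Baardman, Levin, Perakis and Singhvi, and is also known as a softmax-gated mixture of linear experts. We ask whether a polynomial-time algorithm can forecast a new product nearly as well as someone who knows the model.

**Academic / Practical Relevance:** The guarantees we know of concern estimators with no known efficient algorithm, require special feature distributions or a good starting point, or have exponential cost. We allow any bounded features, even features chosen in response to earlier sales.

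**Methodology:** The algorithm never estimates the clusters. It keeps its forecasts of the first $2\ell-1$ moments of sales unbiased against polynomially many checks. Exact polynomial identities show that passing these checks forces the forecasts to be accurate, up to the frequency of near ties between clusters.

**Results:** Fix $\ell$. Suppose the coefficients have bounded 1-norm, the noise is Gaussian with known variance, and each product's cluster means are at least $\delta$ apart. Over $n$ products, the mean squared forecasting error is $O(\sqrt{\log(mn)/n})$, the high-dimensional rate of the LASSO for a single cluster. The constant is linear in the size of the logit coefficients and polynomial in $1/\delta$. Each forecast takes $\tilde O(m^{12\ell}+n^2)$ operations. Products that violate separation add an error proportional to their frequency, and two clusters need no separation, at a slower rate. Statistical query algorithms need complexity $m^{\Omega(\ell)}$, and returning an accurate two-cluster model is NP-hard.

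**Managerial Implications:** Accurate forecasting can be tractable even when fitting the clusters is not. Our results are theoretical: the constants are large, and we have not tested the method on data.

**Key words:** New Products, Forecasting, Clustering, Mixture of Experts, Calibration

## 1. Introduction

A new product has no sales history, so firms forecast it from comparable past products. Baardman et al. (2017) turn this practice into a method called cluster-while-estimate. It groups past products while fitting a LASSO regression to each group. It then weights the group forecasts by a multinomial logit model of group membership. The method performed well at two large firms.

Their analysis aims at three properties: polynomial running time, no distributional assumption on the features, and an error of order $\sqrt{\log m/n}$. It does not achieve them together. The bound for one run of the algorithm need not tend to zero. The bound for the global optimum concerns an NP-hard problem, and it fails as stated (Section 2). Both bounds measure the fit to past products, while the firm cares about the next one.

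We obtain all three properties for new products, when the number of clusters is fixed and the clusters predict different sales. The main obstacle is that, with arbitrary features, even approximately correct regression coefficients are NP-hard to find. So we cannot first estimate the clusters and then fit the logit model to them.

Instead, the algorithm announces a few sales levels and their probabilities for each product, without naming the clusters. We show that the squared error of such an announcement is bounded by a linear combination of its errors in the first $2\ell-1$ moments. The multipliers are polynomials of degree $O(\ell)$ in the features. They depend on the unknown model, but the algorithm can control every polynomial of that degree at once.

### 1.1. Contributions

Throughout, $\ell$ is fixed and the features and coefficients are bounded as in Section 3.1.

- **Polynomial-time forecasts at the LASSO rate:** Let $G$ bound the 1-norm of the logit coefficients, and let the noise be Gaussian with known variance $\sigma^2$. Let $\tau(\delta)$ be the expected fraction of products with two cluster means closer than $\delta$. For every $\delta\in(0,1]$, Theorem 1 bounds the mean squared error by
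$$C_\ell\,G\,(1+\sigma)^{2\ell-1}\delta^{-18\ell}\sqrt{\log(mn)/n}+C_\ell\,\tau(\delta).$$
The bound covers the whole sales distribution, in Wasserstein distance. To our knowledge, no earlier algorithm for $\ell\ge3$ separated clusters and arbitrary features is polynomial in $m$, $G$ and the inverse accuracy.

- **A certificate of accuracy that needs no cluster labels:** Lemmas 2–4 are the main technical contribution. They compare the announced probabilities with the true ones without knowing which sales level belongs to which cluster. They never approximate the logit function, so their degree does not depend on $G$ or on the accuracy.

- **Limits of the guarantee:** For statistical query algorithms, the exponent of $m$ must grow linearly in $\ell$. Returning a two-cluster model is NP-hard even under separation. Removing separation for three clusters, with polynomial dependence on $G$, would solve a long-standing open problem in learning theory (Section 5).

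- **Robustness:** The point forecasts extend to an unknown noise distribution with bounded moments. Under Euclidean norm bounds, a variant runs in time linear in $m$ and covers kernel models (Section 6).

### 1.2. Literature Review

Three lines of work bear on this paper.

The first is new product forecasting. Bass (1969) models diffusion over a product's life, and Hu et al. (2019) cluster the life cycle curves of past products. Baardman et al. (2017) introduce the feature-based formulation that we study.

The second is clusterwise regression (Späth 1979) and mixtures of experts (Jacobs et al. 1991). Statistical guarantees are available for global optima of nonconvex criteria (Städler et al. 2010, Nguyen et al. 2023). Global algorithmic guarantees restrict the features. Makkuva et al. (2019) assume Gaussian features and gate vectors orthogonal to the regression vectors. Candocia et al. (2026) analyze population gradient EM when the features form well-separated Gaussian clusters. Cao et al. (2026) achieve time polynomial in both $m$ and $\ell$ without separation, for Gaussian features and cluster probabilities that do not depend on the features. For arbitrary feature distributions, Goel et al. (2017) learn convex piecewise linear models by polynomial approximation, at a cost exponential in the inverse accuracy.

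The third is calibration. The procedure of Section 3 is an instance of known methods: approachability (Blackwell 1956), defensive forecasting (Vovk et al. 2005), and multicalibration of means and moments (Hébert-Johnson et al. 2018, Gupta et al. 2022). It is closest to Farina and Perdomo (2026), who also use an inner no-regret loop. These methods produce forecasts that pass given tests. Kakade et al. (2011) and Gollakota et al. (2023) deduce accuracy from such tests for a single monotone index. We supply tests that certify accuracy with hidden clusters. Our first test uses the product polynomial of Vidal et al. (2003). Representing moments by few atoms follows Lindsay (1989) and Wu and Yang (2020).

## 2. Motivation

Cluster-while-estimate minimizes
$$\sum_{i=1}^n(y_i-\beta_{z_i}^\top x_i)^2+\lambda\sum_{k=1}^{\ell}\|\beta_k\|_1\tag{1}$$
over the coefficients $\beta_k$ and the assignments $z_i$. The assignments can fit noise, however many products there are.

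**PROPOSITION 1.** *Let $m=1$, $\ell=2$, $x_i=1$ and $\lambda=o(n)$. Let the $y_i$ be independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$, so the true coefficients are zero. Almost surely, for all large $n$, the fitted values $\hat y$ of every minimizer of (1) satisfy $\|\hat y\|_2^2/n\ge0.15\sigma^2$.*

**Proof.** Assign products by the sign of $y_i$ and use the coefficients $\pm\mathbb E|y_1|$. The objective is $n\operatorname{Var}|y_1|+o(n)$, and $\operatorname{Var}|y_1|<0.37\sigma^2$. Hence every minimizer has
$$\|\hat y\|_2\ge\|y\|_2-\|y-\hat y\|_2\ge(1-\sqrt{0.37}-o(1))\,\sigma\sqrt n.\qquad\square$$

Theorem 2 of Baardman et al. (2017), in the version we use, gives a bound of zero here. Its proof applies a concentration lemma for fixed assignments to assignments that depend on the noise. We therefore judge each forecast only against sales observed after the forecast was made.

## 3. Cluster-while-Calibrate Model

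### 3.1. General Model

Products $i=1,\dots,n$ are launched in sequence, with $n\ge\ell\ge2$. The features $x_i\in[-1,1]^m$ may depend on the past in any way, and one feature may be constant. The unknown coefficients satisfy
$$\|\beta_k\|_1\le\tfrac12,\qquad\|\gamma_k\|_1\le G,\qquad k=1,\dots,\ell,\tag{2}$$
where $G\ge1$ is known. The first bound fixes the unit of sales. Define
$$\mu_k(x)=\beta_k^\top x,\qquad g_k(x)=\gamma_k^\top x,\qquad p_k(x)=\frac{e^{g_k(x)}}{\sum_je^{g_j(x)}}.$$
Given the past and $x_i$, the cluster $z_i$ equals $k$ with probability $p_k(x_i)$, and
$$y_i=\mu_{z_i}(x_i)+\epsilon_i,\qquad\epsilon_i\sim\mathcal N(0,\sigma^2)\text{ independently}.\tag{3}$$
The firm knows $\ell$ and $\sigma$ but never sees $z_i$.

The *profile* $\pi_x$ is the measure on $I=[-\frac12,\frac12]$ with mass $p_k(x)$ at $\mu_k(x)$. Its mean $f(x)=\sum_kp_k(x)\mu_k(x)$ is the best point forecast under squared loss. Before seeing $y_i$, our algorithm announces a measure $\hat\pi_i$ on $I$, with mean $\hat y_i$. Let $W$ be the 1-Wasserstein distance. We bound
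$$\mathrm{Err}=\frac1n\sum_{i=1}^n\mathbb E\,W(\hat\pi_i,\pi_{x_i})^2\;\ge\;\frac1n\sum_{i=1}^n\mathbb E\,(\hat y_i-f(x_i))^2.$$
Near ties between clusters are measured by
$$\mathrm{gap}(x)=\min_{j\ne k}|\mu_j(x)-\mu_k(x)|,\qquad\tau(\delta)=\frac1n\sum_{i=1}^n\mathbb P(\mathrm{gap}(x_i)<\delta).$$

The letter $C$ denotes constants that depend only on $\ell$. The notation $\tilde O$ hides such constants and powers of $\log(mn)$. We count operations on real numbers, including exponentials and logarithms. An $\ell\times\ell$ symmetric eigenproblem counts as $C$ operations.

Put $d=2\ell-1$ and $M_r(\nu)=\int t^r\,d\nu(t)$. Let $\mathbb E_i$ denote expectation given the past and $x_i$. The algorithm uses sales only through statistics $T_1(y),\dots,T_d(y)$. The analysis uses only a number $K$ with
$$\mathbb E_i\max_r(1+|T_r(y_i)|)^2\le K^2\quad\text{for all }i,\tag{4}$$
and the misspecification
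$$\xi_i=\max_r|\mathbb E_iT_r(y_i)-M_r(\pi_{x_i})|,\qquad\xi=\frac1n\sum_i\mathbb E\,\xi_i.\tag{5}$$
Under (3) we use the Hermite polynomials $T_0=1$, $T_1=y$, $T_{r+1}=yT_r-r\sigma^2T_{r-1}$. They satisfy $\mathbb E\,T_r(\theta+\epsilon_i)=\theta^r$. Hence $\xi=0$, and we may take $K=C(1+\sigma)^d$.

### 3.2. Estimation for Past Products

A *scenario* is a probability measure on $I$ with exactly $\ell$ atoms. We use the classical Gauss quadrature theorem. For every probability measure on $I$ with at least $\ell$ support points, there is a scenario with the same moments $M_1,\dots,M_d$. It is computed from an $\ell\times\ell$ eigenproblem (Golub and Welsch 1969).

Put $D=12\ell$. A *test* $\psi$ assigns to each scenario $\nu$ a polynomial
$$\psi_\nu(u,t)=\sum_{|\mathbf b|\le D}\ \sum_{r=0}^{d}\psi_\nu[\mathbf b,r]\,u^{\mathbf b}t^r,\qquad u\in\mathbb R^{2\ell}.$$
Its coefficients must be computable in $C$ operations and bounded in absolute value by a constant $\Lambda$ that depends only on $\ell$. With $u(x)=(\mu(x),g(x)/G)$, the *score* of the test is
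$$S_\psi(x,\nu)=\int\psi_\nu(u(x),t)\,d(\pi_x-\nu)(t).$$

Scores involve the unknown coefficients, so we track observable pieces of them. Fix a list of $J\le n+2$ tests. A *check* is a tuple $c=(\psi,\mathbf b,r,\alpha)$, where $\psi$ is on the list, $|\mathbf b|\le D$, $1\le r\le d$, and $x^\alpha$ is a monomial of degree at most $D$. There are $N\le CJm^D$ checks. Define
$$\chi_c(x,\nu)=\psi_\nu[\mathbf b,r]\,x^\alpha/\Lambda\in[-1,1].$$

The forecast for product $i$ will be the average of $n$ scenarios $\nu_{i1},\dots,\nu_{in}$. The algorithm summarizes past products by a vector $R_i\in\mathbb R^N$. It starts from $R_0=0$, and once $y_i$ is known it sets $R_i=R_{i-1}+\Delta_i$, where
$$\Delta_{i,c}=\frac1n\sum_{h=1}^n\chi_c(x_i,\nu_{ih})\big(T_r(y_i)-M_r(\nu_{ih})\big).\tag{6}$$

### 3.3. Forecasting for New Products

Let $q$ be the smallest even integer that is at least $\max(2,\log N)$, and let $\kappa=\sqrt{\log(n+1)/n}$. Let $\Theta$ consist of $n+1$ equally spaced points of $I$, including its endpoints. The *cluster-while-calibrate algorithm* treats product $i$ as follows.

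1. Set $v_c=(R_{i-1,c}/\|R_{i-1}\|_q)^{q-1}$, with $v=0$ if $R_{i-1}=0$. Define
$$U(\nu,\theta)=\sum_cv_c\,\chi_c(x_i,\nu)\big(\theta^r-M_r(\nu)\big).$$
2. Let $\lambda_1$ be uniform on $\Theta$. For $h=1,\dots,n$:
   - (a) Let $\nu_{ih}$ be the Gauss quadrature of $\lambda_h$.
   - (b) Let $\lambda_{h+1}$ be the distribution on $\Theta$ proportional to $\lambda_h(\theta)\exp(\kappa U(\nu_{ih},\theta))$.
3. Announce $\hat\pi_i=\frac1n\sum_h\nu_{ih}$. Observe $y_i$ and update by (6).

**PROPOSITION 2.** *The algorithm uses $\tilde O(Jm^D+n^2)$ operations per product. Under (2) and (4), every test $\psi$ on the list satisfies*
$$\frac1{n^2}\sum_{i,h}\mathbb E\,S_\psi(x_i,\nu_{ih})\le C\Big(K\sqrt{\log(mn)/n}+\xi\Big).$$

**Proof.** The sums over $\alpha$ in $U$ are computed once per product. Each of the $n$ inner iterations then costs $C(n+J)$ operations, and the update costs $C(N+nJ)$. This gives the running time. We prove the inequality in three steps.

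(Step 1) *The forecast protects against every sales level.* Since $N^{1/q}\le e$, Hölder's inequality gives $\|v\|_1\le e$. So $|U|\le e$, and $U$ is $e$-Lipschitz in $\theta\in I$. The measures $\nu_{ih}$ and $\lambda_h$ have the same first $d$ moments, so $\int U(\nu_{ih},\theta)\,d\lambda_h(\theta)=0$. By Hoeffding's lemma, the normalizing constant in 2(b) is at most $\exp(e^2\kappa^2/2)$. As $\lambda_{n+1}(\theta)\le1$, every $\theta\in\Theta$ satisfies
$$\bar U(\theta):=\frac1n\sum_hU(\nu_{ih},\theta)\le\frac{\log(n+1)}{n\kappa}+\frac{e^2\kappa}2\le5\kappa.$$
Thus $\bar U\le5\kappa+e/n\le8\kappa$ on all of $I$. Replacing each $\theta^r$ in $\bar U$ by $T_r(y_i)$ gives $\langle v,\Delta_i\rangle$. Therefore
$$\mathbb E_i\langle v,\Delta_i\rangle\le\int\bar U\,d\pi_{x_i}+e\xi_i\le8\kappa+e\xi_i.\tag{7}$$

(Step 2) *The vector $R_n$ is small.* The standard smoothness inequality for the $q$-norm (see Cesa-Bianchi and Lugosi 2006, Section 2.1) states that
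$$\|R_i\|_q^2\le\|R_{i-1}\|_q^2+2\|R_{i-1}\|_q\langle v,\Delta_i\rangle+(q-1)\|\Delta_i\|_q^2.$$
Let $a=K\sqrt{qn}$ and $\Phi_i=(a^2+\|R_i\|_q^2)^{1/2}$. Concavity of the square root gives
$$\Phi_i\le\Phi_{i-1}+\frac{\|R_{i-1}\|_q}{\Phi_{i-1}}\langle v,\Delta_i\rangle+\frac{q\|\Delta_i\|_q^2}{2a}.$$
The ratio lies in $[0,1]$ and is determined by the past. Also $\mathbb E_i\|\Delta_i\|_q^2\le e^2K^2$ by (4). Sum over $i$, and use (7) and $q\le C\log(mn)$, to get
$$\mathbb E\|R_n\|_\infty\le\mathbb E\,\Phi_n\le C\big(K\sqrt{n\log(mn)}+n\xi\big).\tag{8}$$

(Step 3) *Scores are combinations of checks.* By (2), each coordinate of $u(x)$ is a linear form with coefficient 1-norm at most one. So $u(x)^{\mathbf b}=\sum_\alpha a_\alpha x^\alpha$ with $\sum_\alpha|a_\alpha|\le1$. For each $\mathbf b$ and $r\ge1$, it follows that
$$\frac1n\sum_{i,h}\psi_{\nu_{ih}}[\mathbf b,r]\,u(x_i)^{\mathbf b}\big(T_r(y_i)-M_r(\nu_{ih})\big)\le\Lambda\|R_n\|_\infty.$$
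The scenarios are chosen before $y_i$ is seen. Replacing $T_r(y_i)$ by $M_r(\pi_{x_i})$ therefore changes the expectation of the left side by at most $\Lambda n\xi$. Terms with $r=0$ contribute nothing to a score. Summing over the at most $C$ pairs $(\mathbf b,r)$ and applying (8) completes the proof. $\square$

## 4. Application to Linear Regression with Logit Assignments

We now construct tests whose scores bound the forecasting error. The four lemmas are deterministic. Fix a feature vector $x$ and drop it from the notation. Fix a scenario $\nu$ with atoms $t_1<\dots<t_\ell$. Write
$$P(t)=\prod_k(t-\mu_k),\qquad P_j(t)=\prod_{k\ne j}(t-\mu_k),\qquad\mathrm{dist}(t)=\min_k|t-\mu_k|.$$

The *position test* checks that the announced sales levels are close to cluster means:
$$\psi^0_\nu=\prod_{k=1}^{\ell}(t-t_k)^2-P(t)^2.$$
The leading terms cancel, so its degree in $t$ is at most $d$. Its degree in $\mu$ is $2\ell$. Denote its score by $A$.

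**LEMMA 1.** *We have $A\ge\int P^2\,d\nu\ge0$. If $\mathrm{gap}\ge\delta$, then $\int\mathrm{dist}^2\,d\nu\le(2/\delta)^{2\ell-2}A$.*

**Proof.** Each product vanishes on the atoms of its own measure, so $A=\int\prod_k(t-t_k)^2\,d\pi+\int P^2\,d\nu$. If $\mathrm{gap}\ge\delta$, every cluster mean other than the nearest is at least $\delta/2$ from $t$. Hence $|P(t)|\ge(\delta/2)^{\ell-1}\mathrm{dist}(t)$. $\square$

The harder task is to check the announced probabilities. A scenario may split one cluster between several nearby atoms, so we merge these first. Fix $\delta\in(0,1]$ and put $\eta=\delta/(4\ell)$. Divide the atoms of $\nu$ into *blocks* by cutting wherever consecutive atoms are at least $\eta$ apart. Each block has diameter less than $\delta/4$.

Let block $a$ have mass $w_a>0$ and mean $s_a$. The $s_a$ are at least $\eta$ apart. Let $\bar\nu$ put mass $w_a$ at $s_a$, and define
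$$V=\sum_a\int_{\text{block }a}(t-s_a)^2\,d\nu(t),\qquad Q(t)=\prod_a(t-s_a).$$

For *every* cluster $j$ and *every* block $a$, define
$$F_{ja}(t)=P_j(t)\prod_{b\ne a}(t-s_b),\qquad\omega_{ja}=F_{ja}(\mu_j)F_{ja}(s_a),$$
$$E_{ja}(t)=F_{ja}(t)\left[F_{ja}(s_a)-(t-\mu_j)\,\frac{F_{ja}(s_a)-F_{ja}(\mu_j)}{s_a-\mu_j}\right].$$
The fraction is a polynomial in $\mu$ and $s$, and we read it as that polynomial also when $s_a=\mu_j$. Let $L_{ab}$ be $\log(w_a/w_b)$ clipped to $[-2G-1,2G+1]$. Set
$$\begin{aligned}\phi(t)={}&\sum_jP_j(\mu_j)Q(\mu_j)\,P_j(t)Q(t)\\&+\sum_{j,k,a,b}(g_j-g_k-L_{ab})\,\omega_{ja}\omega_{kb}\big[w_b\,\omega_{kb}E_{ja}(t)-w_a\,\omega_{ja}E_{kb}(t)\big],\end{aligned}\tag{9}$$
and let $H=\int\phi\,d(\pi-\bar\nu)$.

The next lemma shows that every pairing of clusters with blocks contributes a nonnegative amount to $H$. This is why we can sum over all pairings without knowing the right one.

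**LEMMA 2.** *With no separation assumption,*
$$H\ge\sum_jp_jP_j(\mu_j)^2Q(\mu_j)^2+\sum_{j,k,a,b}\omega_{ja}^2\,\omega_{kb}^2\,(p_jw_b-p_kw_a)^2.$$

**Proof.** The polynomial $P_jQ$ vanishes at every $s_a$ and at $\mu_k$ for $k\ne j$. So the first sum in (9) integrates to the first sum in the statement.

The polynomial $E_{ja}$ vanishes at $\mu_k$ for $k\ne j$ and at $s_b$ for $b\ne a$. Substitution shows that $E_{ja}(\mu_j)=E_{ja}(s_a)=\omega_{ja}$. These are polynomial identities, so they also hold when points coincide. Hence
$$\int E_{ja}\,d(\pi-\bar\nu)=\omega_{ja}(p_j-w_a).$$
Put $X=p_jw_b$, $Y=p_kw_a$ and $Z=g_j-g_k-L_{ab}$. The term $(j,k,a,b)$ of (9) integrates to
$$\omega_{ja}^2\omega_{kb}^2\,Z\big[w_b(p_j-w_a)-w_a(p_k-w_b)\big]=\omega_{ja}^2\omega_{kb}^2\,Z(X-Y).$$

It remains to show that $Z(X-Y)\ge(X-Y)^2$. The logit model gives $\log(X/Y)=g_j-g_k-\log(w_a/w_b)$. If there is no clipping, then $Z=\log X-\log Y$, and the claim holds because $X,Y\in(0,1]$. If there is clipping, then $|g_j-g_k|\le2G$ implies that $Z$ has the sign of $\log(X/Y)$ and that $|Z|\ge1\ge|X-Y|$. $\square$

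**LEMMA 3.** *If $\mathrm{gap}\ge\delta$, then for a constant $C_1$ depending only on $\ell$,*
$$V\le(2/\delta)^{2\ell-2}A\qquad\text{and}\qquad W(\pi,\nu)^2\le C_1\big(\delta^{-2\ell}A+\delta^{-16\ell}H\big).$$

**Proof.** Let $\rho^2=\int\mathrm{dist}^2\,d\nu$, which Lemma 1 bounds by $(2/\delta)^{2\ell-2}A$.

(Step 1) *Merging costs little.* We show that $V\le\rho^2$, block by block. If one $\mu_k$ is nearest to all atoms of a block, the inequality holds because the block mean minimizes squared distance. Otherwise, the convex hull of the block contains the midpoint of two consecutive cluster means, where $\mathrm{dist}\ge\delta/2$. Then $\mathrm{dist}(t)\ge\delta/4\ge|t-s_a|$ throughout the block. This proves the first claim. It also gives
$$W(\nu,\bar\nu)\le\rho,\qquad\int\mathrm{dist}^2\,d\bar\nu\le2\rho^2+2V\le4\rho^2.\tag{10}$$

(Step 2) *Little mass is unmatched.* Call $(j,a)$ *matched* if $|\mu_j-s_a|\le\eta/4$. Each cluster and each block is in at most one matched pair. Let $e_w$ be the total mass of unmatched blocks, and let $e_p$ be the total probability of unmatched clusters. By (10) and Markov's inequality, $e_w\le64\rho^2/\eta^2$.

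For an unmatched cluster $j$, the product $P_j(\mu_j)Q(\mu_j)$ has at most $2\ell$ factors, each of absolute value at least $\eta/4$. Lemma 2 therefore gives $e_p\le(4/\eta)^{4\ell}H$.

(Step 3) *Matched masses agree.* For a matched pair, $\omega_{ja}$ is a product of at most $4\ell$ factors of the forms $\mu_j-\mu_k$, $\mu_j-s_b$, $s_a-\mu_k$ and $s_a-s_b$, with $k\ne j$ and $b\ne a$. Each has absolute value at least $\eta/2$. By Lemma 2, any two matched pairs $(j,a)$ and $(k,b)$ satisfy
$$|p_jw_b-p_kw_a|\le\zeta:=(2/\eta)^{8\ell}\sqrt H.$$
Summing over matched $(k,b)$ gives $|p_j(1-e_w)-w_a(1-e_p)|\le\ell\zeta$. Consequently
$$\sum_{(j,a)\text{ matched}}|p_j-w_a|\le\ell^2\zeta+e_w+e_p.$$

(Step 4) *Transport.* Move each atom of $\bar\nu$ to a nearest cluster mean. By (10) this costs at most $2\rho$, and it sends each matched block to its partner. The resulting weights differ from $p$ by at most $\ell^2\zeta+2e_w+2e_p$ in 1-norm. Since $I$ has length one, correcting them costs at most half of that. Hence
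$$W(\pi,\nu)\le3\rho+\ell^2\zeta+e_w+e_p.$$
Square this inequality, use $e_w^2\le e_w$ and $e_p^2\le e_p$, and insert the bounds above. $\square$

The *probability test at scale $\delta$* is
$$\psi^\delta_\nu=\begin{cases}\phi/G&\text{if }V\le\delta^{16\ell+2}/G,\\0&\text{otherwise.}\end{cases}$$
We call it *active* in the first case. The case depends only on $\nu$ and known quantities.

This is a valid test. Both $P_jQ$ and $E_{ja}$ have degree at most $d$ in $t$. Both $\omega_{ja}$ and $E_{ja}$ have degree at most $3(\ell-1)$ in $\mu$, so $\phi$ has degree at most $12(\ell-1)+1\le D$ in $u=(\mu,g/G)$. Finally, $|s_a|\le1$, $w_a\le1$ and $|L_{ab}|/G\le3$. So the coefficients of $\phi/G$ in $(u,t)$ are bounded in terms of $\ell$ alone. We take $\Lambda$ to be a common bound for these coefficients and those of $\psi^0$.

Denote the score of $\psi^\delta$ by $B$. It can be negative.

**LEMMA 4.** *There is a constant $C_3$, depending only on $\ell$, such that for all $x$, $\nu$ and $\delta\in(0,1]$,*
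$$W(\pi,\nu)^2\le C_3G\delta^{-18\ell}A+C_1G\delta^{-16\ell}B+C_3\,\mathbb I(\mathrm{gap}<\delta).\tag{11}$$
*If $\ell=2$, the indicator may be replaced by $\delta^2$.*

**Proof.** On $I$ we have $|\phi''|\le2C_2G$ for some $C_2$ depending only on $\ell$. Expand $\phi$ around the mean of each block. The linear terms integrate to zero, so $|\int\phi\,d(\nu-\bar\nu)|\le C_2GV$. Thus an active test satisfies
$$GB\ge H-C_2GV.\tag{12}$$
There are three cases. We use $A\ge0$ and $W\le1$ throughout.

*Case 1: $\mathrm{gap}\ge\delta$ and the test is active.* By (12) and Lemma 3, $H\le GB+C_2G(2/\delta)^{2\ell-2}A$. Substituting this into the second bound of Lemma 3 gives (11).

*Case 2: $\mathrm{gap}\ge\delta$ and the test is inactive.* Here $B=0$, and Lemma 3 gives $A\ge(\delta/2)^{2\ell-2}V\ge4^{-\ell}\delta^{18\ell}/G$. The first term of (11) is at least one if $C_3\ge4^\ell$.

*Case 3: $\mathrm{gap}<\delta$.* Lemma 2 still gives $H\ge0$. Hence $GB\ge-C_2\delta^{16\ell+2}$, whether or not the test is active. The second term of (11) is at least $-C_1C_2\delta^2$, so $C_3\ge1+C_1C_2$ suffices.

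For $\ell=2$, only Case 3 needs another look. There $W(\pi,\nu)\le\delta+\int\mathrm{dist}\,d\nu$. Since $\mathrm{dist}^4\le P^2$, we have $\mathrm{dist}^2\le\delta^2+P^2/\delta^2$. So $W(\pi,\nu)^2\le4\delta^2+2A/\delta^2$. Together with the lower bound on the second term, this gives the claim after enlarging $C_3$. $\square$

We can now prove the main result.

**THEOREM 1.** *Run the algorithm with the tests $\psi^0$ and $\psi^{2^{-j}}$, $0\le j\le\lceil\log_2n\rceil$. It uses $\tilde O(m^{12\ell}+n^2)$ operations per product. Under (2) and (4), for every process generating the features in $[-1,1]^m$ and every $\delta\in(0,1]$,*
$$\mathrm{Err}\le C\,G\,\delta^{-18\ell}\left(K\sqrt{\frac{\log(mn)}n}+\xi\right)+C\,\tau(\delta).\tag{13}$$
*If $\ell=2$, then $\tau(\delta)$ may be replaced by $\delta^2$. Under the Gaussian model (3), the bound holds with $\xi=0$ and $K=C(1+\sigma)^{2\ell-1}$.*

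**Proof.** The running time follows from Proposition 2. If $\delta<1/n$, the right side of (13) exceeds one. Otherwise, round $\delta$ down to a scale on the list. This does not increase $\tau(\delta)$ or $\delta^2$, and it multiplies $\delta^{-18\ell}$ by at most $2^{18\ell}$.

By convexity, $W(\hat\pi_i,\pi_{x_i})^2\le\frac1n\sum_hW(\nu_{ih},\pi_{x_i})^2$. Apply Lemma 4 to every pair $(x_i,\nu_{ih})$, average, and take expectations. The multipliers of $A$ and $B$ in (11) are positive and the same for all pairs. Proposition 2 bounds the expected average of each score, which gives (13). $\square$

**COROLLARY 1.** *Assume (2) and (3), and let $\varepsilon_n=G(1+\sigma)^{2\ell-1}\sqrt{\log(mn)/n}$.*

1. *If $\mathrm{gap}(x_i)\ge\delta$ for all $i$, then $\mathrm{Err}\le C\delta^{-18\ell}\varepsilon_n$.*
2. *If $\tau(\delta)\le c_0\delta$ for all $\delta$, then $\mathrm{Err}\le C(1+c_0)\,\varepsilon_n^{1/(18\ell+1)}$.*
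3. *If $\ell=2$, then $\mathrm{Err}\le C\varepsilon_n^{1/19}$ with no separation assumption.*
4. *If the products are independent and identically distributed, the same bounds hold for a forecast of one fresh product $x_0$ from $n$ past products.*

**Proof.** Part 1 is immediate. For parts 2 and 3 we may assume $\varepsilon_n\le1$, and we take $\delta=\varepsilon_n^{1/(18\ell+1)}$ and $\delta=\varepsilon_n^{1/38}$ respectively. For part 4, forecast $x_0$ from each of $R_0,\dots,R_{n-1}$ and average the results. The pair $(R_{i-1},x_0)$ has the same law as $(R_{i-1},x_i)$, so convexity gives the claim. $\square$

The rate in part 1 is optimal in high dimension. For fixed $\sigma>0$, $m\ge n$ and $\log m=o(n)$, the minimax error for one linear model with bounded 1-norm already has order $\sqrt{\log m/n}$ (Tsybakov 2003, Raskutti et al. 2011). That problem embeds in ours: add to each response an independent offset drawn uniformly from $\ell$ equally spaced values.

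The condition in part 2 is mild. Suppose one feature, such as price, has density at most $c$ given the past and the other features. If the clusters' coefficients on this feature differ pairwise by at least $b$, a union bound gives $\tau(\delta)\le\ell^2c\delta/b$.

The theorem also bounds the cost of decisions. Suppose the firm's cost is $L$-Lipschitz in sales, as in the newsvendor problem. A decision that is optimal for $\hat\pi_i*\mathcal N(0,\sigma^2)$ has expected cost within $2LW(\hat\pi_i,\pi_{x_i})$ of the best decision under the true model.

## 5. Limits of the Guarantee

Theorem 1 has $\ell$ in the exponent of $m$, returns no clusters, and charges for ties. We examine each restriction in turn, for independent and identically distributed products.

### 5.1. Running Time

A statistical query algorithm (Kearns 1998) sees no individual products. It submits functions of $(x,y)$ with values in $[-1,1]$ and receives their expectations up to an adversarial error $\vartheta\in(0,1)$. We embed parities in the model and apply the standard counting argument of Blum et al. (1994).

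**THEOREM 2.** *Let $m\ge2\ell$. There is a family of models satisfying (2) and (3), with $\mathrm{gap}=1/(4\ell)$ and $G\le C\log(2/\vartheta)$, that has the following property. Any algorithm with tolerance $\vartheta$ that, for each model in the family, finds $\hat f$ with $\mathbb E(\hat f-f)^2\le(64\ell)^{-2}$ with probability at least $1/2$ must make at least*
$$\frac{\vartheta^2}{8}\left[\binom{m-1}{2\ell-1}-2\right]$$
*queries in the worst case.*

**Proof.** Let $x$ consist of a constant and $m-1$ independent fair bits. For a set $S$ of $2\ell-1$ bits, let $s=\sum_{j\in S}x_j$. For $k=0,\dots,\ell-1$, put
$$\mu_k=\frac{s-2k}{8\ell},\qquad g_k=L(2ks-k-2k^2),\qquad L=\log(64\ell^2/\vartheta).$$
Then (2) holds with $G=7\ell^2L$. Up to a term common to all $k$, $g_k=-\frac L2(s-\frac12-2k)^2$. So cluster $\lfloor s/2\rfloor$ is drawn except with probability at most $\ell e^{-L}=\vartheta/(64\ell)$. The data are therefore within that total variation distance of the law
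$$y=f_S(x)+\epsilon,\qquad f_S(x)=\frac{s\bmod2}{8\ell}.$$

Consider the null law in which $s\bmod2$ is replaced by an independent fair bit. For a query $\varphi$, let $\varphi_b(x)=\mathbb E_\epsilon\,\varphi(x,b/(8\ell)+\epsilon)$. Its expectations under the displayed law and the null law differ by $\mathbb E[(-1)^s(\varphi_0-\varphi_1)/2]$. By Parseval's identity, this exceeds $\vartheta/2$ in absolute value for at most $4/\vartheta^2$ sets $S$. For all other sets, the null expectation is a valid answer.

Distinct functions $f_S$ are $1/(8\sqrt2\,\ell)$ apart in $L^2$, and a successful $\hat f$ is within $1/(32\ell)$ of $f_S$. So each output succeeds for at most one $S$. Give the null answer whenever it is valid. For every value of its random seed, an algorithm with $N_0$ queries then succeeds for at most $4N_0/\vartheta^2+1$ sets. This must be at least half of all sets. $\square$

For $\vartheta=1/m$, Corollary 1 reaches this accuracy from a number of products polylogarithmic in $m$. The obstacle is therefore computational. Theorem 2 applies only to statistical query algorithms.

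### 5.2. Finding the Clusters

The next reduction is of a familiar kind (compare Yi et al. 2014). It shows that hardness persists under the assumptions of Corollary 1.

**PROPOSITION 3.** *Let $\ell=2$ and $G=1$, and suppose $\mathrm{gap}\ge\delta$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $m$, $1/\delta$ and $1/\varepsilon$ returns, with probability at least $1/2$, coefficients $(\hat\beta_k,\hat\gamma_k)_{k=1,2}$ whose profiles satisfy $\mathbb E_xW(\hat\pi_x,\pi_x)^2\le\varepsilon$.*

**Proof.** Two-coloring a 3-uniform hypergraph with no monochromatic edge is NP-hard (Lovász 1973). Given a hypergraph on $m$ vertices, let $x$ be uniform over the $N_1$ indicator vectors of its vertices and edges. Put $c=1/(2m)$.

If $s\in\{\pm1\}^m$ is a valid coloring, take $\beta_1=-\beta_2=cs$ and $\gamma_1=\gamma_2=0$. Every profile is then uniform on $\{-c,c\}$. So the gap is $1/m$, and the data can be simulated without knowing $s$.

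Accuracy $\varepsilon=c^2/(64N_1)$ forces $W\le c/8$ at every support point. One fitted mean must then be within $c/4$ of $c$, and the other within $c/4$ of $-c$. Hence $3c/4\le|\hat\beta_1^\top x|\le5c/4$ for every vertex and edge. An edge on which $\hat\beta_1$ has constant sign would give at least $9c/4$. So the signs of $\hat\beta_1$ form a valid coloring. $\square$

### 5.3. Ties

It is open whether intersections of two halfspaces with margin $\rho$ can be learned, under arbitrary distributions, in time polynomial in the dimension, $1/\rho$ and the inverse accuracy (Klivans and Servedio 2008, Diakonikolas et al. 2025).

**PROPOSITION 4.** *Suppose that for $\ell=3$, with no separation assumption, some algorithm estimates $f$ to mean squared error $\varepsilon$ in time polynomial in $m$, $G$ and $1/\varepsilon$. Then this open problem has a positive answer.*

**Proof.** Let $\|a\|_1,\|b\|_1\le1$, and suppose $|a^\top x|,|b^\top x|\ge\rho$ always. Euclidean normalization changes $\rho$ only by a factor polynomial in $m$. The label is $Y=\mathbb I(a^\top x>0,\ b^\top x>0)$.

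Add a constant feature, and take $\mu=(\frac12,0,0)$ and $g=(0,-Ga^\top x,-Gb^\top x)$. For each $x$, the mean of the drawn cluster equals $Y/2$ except with probability at most $2e^{-G\rho}$. So the values $Y/2+\epsilon$ simulate $n$ products to within total variation distance $2ne^{-G\rho}$.

Since $n$ is polynomial in $m$, $G$ and $1/\varepsilon$, some $G=O(\rho^{-1}\log(2m/(\rho\varepsilon)))$ makes this distance less than $\min(\varepsilon,1/8)$. Thresholding the estimate at $1/4$ then predicts $Y$ with error $O(\varepsilon)$. $\square$

## 6. Robust Results

### 6.1. Other Noise Distributions

Inequality (13) does not require model (3). It holds for any data satisfying (4) and any coefficients satisfying (2), with $\xi$ measuring the mismatch. This lets us remove the assumption that the noise distribution is known.

**COROLLARY 2.** *Suppose the noise in (3) has a common unknown distribution, with mean zero and $\mathbb E\,\epsilon_i^{2d}\le\bar\sigma^{2d}$ for a known $\bar\sigma$. At $O(n^{\ell-1})$ times the cost of Theorem 1, one can compute point forecasts such that, for all $\delta\in(0,1]$,*
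$$\frac1n\sum_i\mathbb E(\hat y_i-f(x_i))^2=O\Big(G\delta^{-18\ell}\sqrt{\log(mn)/n}+\tau(\delta)\Big).$$
*The constants depend only on $\ell$ and $\bar\sigma$.*

**Proof.** For candidate noise moments $e_2,\dots,e_d$, with $e_1=0$, define
$$T_0=1,\qquad T_r(y)=y^r-\sum_{j<r}\binom rje_{r-j}T_j(y).$$
With the true moments, induction gives $\mathbb E\,T_r(\theta+\epsilon_i)=\theta^r$. The coefficients of $T_r$ are polynomials in the candidate moments. Run one copy of the algorithm for each point of a grid of mesh $n^{-1/2}$ in $\prod_{j=2}^d[-\bar\sigma^j,\bar\sigma^j]$. There are $O(n^{\ell-1})$ copies, and one of them has $\xi=O(n^{-1/2})$ and $K=O(1)$.

Average the point forecasts using exponential weights with rate $\kappa$ on their past squared losses. The losses on product $i$ lie in an interval of length at most $2|y_i|+1$. By Hoeffding's lemma and convexity, the regret against any copy is at most
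$$O(\log n)/\kappa+\frac\kappa8\sum_i(2|y_i|+1)^2,$$
whose expectation is $O(\sqrt{n\log n})$. Since $\mathbb E_iy_i=f(x_i)$, the expected regret equals the expected difference in total squared error against $f$. Theorem 1 for the good copy completes the proof. $\square$

### 6.2. Nonlinear Models and Time Linear in the Number of Features

**THEOREM 3.** *Consider model (3) with features and coefficients in a Hilbert space, and replace the earlier bounds by $\|x_i\|\le1$, $\|\beta_k\|\le\frac12$ and $\|\gamma_k\|\le G$. A variant of the algorithm uses $n$ inner products and $\tilde O(n^2)$ other operations per product. For all $\delta\in(0,1]$ it achieves*
$$\mathrm{Err}\le C\,G(1+\sigma)^{2\ell-1}\delta^{-18\ell}\,\frac{\log n}{\sqrt n}+C\,\tau(\delta).$$

**Proof.** There are $N'\le C\log n$ triples $(\psi,\mathbf b,r)$. For each triple, replace the vector $(x^\alpha)_\alpha$ in (6) by the tensor $x^{\otimes|\mathbf b|}/\sqrt{N'}$. Then $R_i$ lies in a direct sum of Hilbert spaces. Use its norm, with $q=2$ and $v=R_{i-1}/\|R_{i-1}\|$, and read the sum over $\alpha$ in $U$ as an inner product.

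By Cauchy–Schwarz, the bounds on $U$ and $\Delta_i$ in Steps 1 and 2 of Proposition 2 still hold. They give $\mathbb E\|R_n\|\le CK\sqrt{n\log n}$. In Step 3, $u(x)^{\mathbf b}$ is the inner product of $x^{\otimes|\mathbf b|}$ with a tensor of norm at most one. That step therefore loses only the factor $\sqrt{N'}$. Lemma 4 and the proof of Theorem 1 are unchanged.

Finally, $R_{i-1}$ is a linear combination of tensors of past products, and $\langle x^{\otimes j},x'^{\otimes j}\rangle=\langle x,x'\rangle^j$. So $U$ and the updated norm can be computed from the inner products of $x_i$ with $x_1,\dots,x_i$. $\square$

In $\mathbb R^m$ the cost is $\tilde O(nm+n^2)$ per product. With a kernel, both the cluster means and the logit scores may be nonlinear in the features. There is no conflict with Theorem 2, whose features have Euclidean norm of order $\sqrt m$.

## 7. Conclusion

With a fixed number of separated clusters and bounded coefficients, new product sales can be forecast in polynomial time at the high-dimensional rate of a single LASSO regression, for any sequence of bounded features. This holds even though fitting the clustered model is NP-hard. The reason is that a wrong forecast leaves a bias in the first $2\ell-1$ moments of sales, and polynomials of degree $O(\ell)$ in the features detect it.

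Three questions remain. For three or more clusters we have not removed the charge for near ties, and Proposition 4 identifies the obstacle. The exponent of $m$ is $12\ell$ in our algorithm and $2\ell-1$ in our query lower bound. Finally, our dependence on $\delta$ is too large for samples of a few hundred products, and we do not know whether a smaller list of checks performs well in practice.
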